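# Counting from Quantum Subset States by Neighbor Averaging: Short Proofs of the Thresholds and Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kintali proved that $k\log k+O(k)$ copies of the uniform superposition over an unknown set are necessary and sufficient to decide whether the set has $k$ or $k-1$ elements, in every universe of size at least $2k$. We give a half-page proof. It computes three inner products and averages one matrix element in two ways, with no spectral decomposition, Poissonization or auxiliary family of states. The same inequality gives the threshold $k\log(k/g^2)+O(k)$ for gaps $g\le\sqrt k$, and the lower bound $\Omega(k\log(1+k/g^2))$ for all gaps. A second short argument recovers the modified-Bessel error profile in the critical window, for both average and worst-case error, and the strict advantage over element-basis measurement.

## 1 Introduction

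### 1.1 Motivation and problem overview

The subset state of a nonempty set $X\subseteq[M]$ is

$$|X\rangle=|X|^{-1/2}\sum_{i\in X}|i\rangle .$$

To decide whether $|X|=k$ or $|X|=k-1$, one can measure copies of this state and wait for $k$ different outcomes. This takes about $k\log k$ copies. The principal theorem of Kintali [1] says that, when $M\ge2k$, an arbitrary joint measurement saves at most $O(k)$ of them.

The difficulty is that any two particular inputs can be told apart with $O(k)$ copies. Near the threshold, the tensor-power states of neighboring sets have overlap only $a\asymp k^{-1/2}$. However, each set has at least $k$ neighbors of the other size. The average of their states equals $a$ times its own state, up to an error of norm at most $k^{-1/2}$. We show that this observation alone proves the theorem.

**Notation.** Logarithms are natural. We write $(s)_j=s(s-1)\cdots(s-j+1)$. The error $\varepsilon\in(0,1/2)$ is fixed, and $\gamma=1-2\varepsilon$. Constants in $O_\varepsilon$, $\Omega_\varepsilon$ and $\Theta_\varepsilon$ depend on $\varepsilon$ alone.

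### 1.2 Access model and error criteria

We use the model of [1]. Let $1\le g<k$ and $M\ge2k$. The receiver holds $\Psi_X=|X\rangle^{\otimes T}$, where $|X|\in\{k,k-g\}$, and has no other access to $X$. Put

$$\rho_s=\binom Ms^{-1}\sum_{|X|=s}\Psi_X\Psi_X^* .$$

An *observable* will mean a Hermitian operator $H$ with $\|H\|\le1$. Trace distance is

$$D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1=\tfrac12\max_H\operatorname{Tr}H(\rho-\sigma),$$

where the maximum is over observables. A general test answers "$k$" with effect $(I+H)/2$. Its errors, averaged within the two classes, are

$$\tfrac12(1-\operatorname{Tr}H\rho_k)\qquad\text{and}\qquad\tfrac12(1+\operatorname{Tr}H\rho_{k-g}).\tag{1}$$

Hence the optimal equiprior average error is $e_{\rm av}=(1-D(\rho_k,\rho_{k-g}))/2$, which is Helstrom's formula.

The optimal worst-case error $e_{\rm mm}$ is at least $e_{\rm av}$. For every $H$ it is at most the larger number in (1), because the receiver can first relabel the universe uniformly at random.

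Let $T_{\rm opt}(M,k,g,\varepsilon)$ be the least $T$ with $e_{\rm mm}\le\varepsilon$. Every such $T$ satisfies $T\ge1$ and

$$D(\rho_k,\rho_{k-g})\ge\gamma.\tag{2}$$

### 1.3 Past work and relation to the literature

**Counting and learning from copies.** Aaronson, Kothari, Kretschmer and Thaler studied approximate counting with subset states through Laurent polynomials [2]. For adjacent sizes, the adversary analysis of Belovs and Rosmanis left a gap between $\Omega(k)$ and $O(k\log k)$ copies [3]. Lower bounds of order $k\log k$ for learning the whole set appear in [4, 5]. They use spectral information from the Johnson scheme and do not imply the counting bound.

**The earlier proof.** Kintali closed the gap [1], and his is the only earlier proof we know. It compares subset states with anchored phase states, converts these to product states by coherent Poissonization, and decomposes the resulting mixtures into spin blocks. It then estimates their fidelity through a Krawtchouk identity and spin moments. The all-gap bound requires a second fidelity estimate and a channel between universes.

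**Related methods.** Averaging inner products over the inclusion graph between adjacent Hamming levels is familiar from Ambainis's adversary method [6]. Used directly in the state-discrimination adversary bound [4, Proposition 3], that graph gives only $a\le4\sqrt\varepsilon$, which is satisfied after $O_\varepsilon(k)$ copies. We also use overlaps at distance two, and this keeps the bound effective down to $a\asymp k^{-1/2}$. Our conditional-mean relation resembles the linearity condition for Stein's exchangeable pairs [7].

### 1.4 Main results and contributions

We reprove the following results of [1], each in its full parameter range.

1. **The main theorem:** $T_{\rm opt}(M,k,1,\varepsilon)=k\log k+O_\varepsilon(k)$, uniformly for $M\ge2k$ (Theorem 3.1).
2. The threshold for $g\le\sqrt k$, the all-gap lower bound, and its tightness at $M=2k$ (Theorem 3.2).
3. The auxiliary threshold $\frac N4\log N+O_\varepsilon(N)$ for phase programs (Theorem 3.3).
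4. The limiting average and worst-case errors for every fixed gap and offset (Theorem 4.1).
5. The element-basis profile and the strict collective advantage (Corollary 4.3).

We do not treat the separate perfect-completeness statements announced in [1]. No result of [1] is used as a premise.

**What is new.** The contribution is the proofs. Lemma 2.1 replaces all the lower-bound machinery described above. The whole proof of the main theorem consists of that lemma and the proof of Theorem 3.1. For the profile, an exact expansion of $\Psi_X$ removes the need for phase states, Poissonization, operator-exponential limits and spin-tail estimates.

**What is retained or standard.** The counting tests are those of [1, 3]. The telescoping over sizes and the classical baseline follow [1]. The chain decomposition in Lemma 4.2 is classical [8, 9]; it and the limiting Rayleigh law are also used in [1]. The limiting vectors in Section 4 occur in [1, Corollary 4.4] as an auxiliary device for proving strict advantage. Here they arise as the limits of the actual states.

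### 1.5 Overview of the proof strategy

**1. Neighbor averaging.** Average $\operatorname{Re}\langle\Psi_X,H\Psi_Y\rangle$ over pairs $Y\subset X$ of sizes $k-1$ and $k$. Averaging first over $Y$ gives nearly $a\operatorname{Tr}H\rho_k$. Averaging first over $X$ gives nearly $a\operatorname{Tr}H\rho_{k-1}$. The two traces must therefore be close.

**2. Missing elements.** For the profile, group the basis tuples in $\Psi_X$ by the set of elements they contain. This expresses $\Psi_X$ through a polynomial in the operator that deletes one element. Along each chain of that operator, the coordinates have explicit limits. They are nonnegative and correctly normalized, so Fatou's lemma gives convergence in norm.

### 1.6 Organization of the paper

Section 2 proves the averaging lemma, and Section 3 derives the thresholds. Section 4, which is independent of both, treats the critical window.

## 2 A neighbor-averaging estimate

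**Lemma 2.1 (Neighbor averaging).** *Consider a finite bipartite graph with nonempty sides $A,B$, in which vertices on the same side have equal degree and all degrees are at least $m\ge1$. Attach a unit vector $\Psi_x$ to each vertex. Suppose that, for some $a>0$,*

1. *$\langle\Psi_x,\Psi_y\rangle=a$ whenever $x,y$ are adjacent;*
2. *$\operatorname{Re}\langle\Psi_y,\Psi_z\rangle\le a^2$ whenever $y\ne z$ have a common neighbor.*

*Then the uniform mixtures $\rho_A,\rho_B$ of the states on the two sides satisfy*

$$D(\rho_A,\rho_B)\le\sqrt{\frac{a^{-2}-1}{m}}.$$

*Proof.* Let $x$ have degree $d$, and let $\overline\Psi_x$ be the average of the vectors at its neighbors. The first hypothesis gives $\langle\Psi_x,\overline\Psi_x\rangle=a$. By the second,

$$\|\overline\Psi_x-a\Psi_x\|^2=\|\overline\Psi_x\|^2-a^2\le\frac{1+(d-1)a^2}{d}-a^2\le\frac{1-a^2}{m}=:\delta^2 .$$

Fix an observable $H$, choose a uniformly random edge $(x,y)\in A\times B$, and put

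$$\kappa=\mathbb E\operatorname{Re}\langle\Psi_x,H\Psi_y\rangle .$$

Each endpoint is uniform on its side. Conditioning on $x$ replaces $\Psi_y$ by $\overline\Psi_x$, so $|\kappa-a\operatorname{Tr}H\rho_A|\le\delta$. Conditioning on $y$ gives $|\kappa-a\operatorname{Tr}H\rho_B|\le\delta$. Therefore $\frac12\operatorname{Tr}H(\rho_A-\rho_B)\le\delta/a$. $\square$

## 3 The copy threshold for adjacent sizes

**Theorem 3.1 (Adjacent threshold; [1, Theorem 3.1]).** *For $k\ge2$ and $M\ge2k$,*

$$(k-1)\log(1+\gamma^2k)\ \le\ T_{\rm opt}(M,k,1,\varepsilon)\ \le\ \lceil k\log(k/\varepsilon)\rceil .$$

*In particular, $T_{\rm opt}(M,k,1,\varepsilon)=k\log k+O_\varepsilon(k)$, uniformly in $M$.*

*Proof.* Let $T\ge1$ and $2\le s\le k$. Join each $s$-subset of $[M]$ to its $(s-1)$-subsets. The degrees are $s$ and $M-s+1\ge s$. Since

$$\langle\Psi_X,\Psi_Y\rangle=\left(\frac{|X\cap Y|}{\sqrt{|X||Y|}}\right)^T,$$

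the three relevant overlaps are as follows.

| Pair of distinct sets | Overlap |
|---|---|
| An $s$-set and one of its $(s-1)$-subsets | $a:=(1-1/s)^{T/2}$ |
| Two $s$-sets containing a common $(s-1)$-set | $(1-1/s)^T=a^2$ |
| Two $(s-1)$-sets inside a common $s$-set | $(1-1/(s-1))^T\le a^2$ |

Moreover, $a^{-2}=(1+\frac1{s-1})^T\le e^{T/(s-1)}$. Lemma 2.1 gives

$$D(\rho_s,\rho_{s-1})\le\sqrt{\frac{e^{T/(s-1)}-1}{s}}.\tag{3}$$

Taking $s=k$ and using (2) proves the lower bound.

For the upper bound, measure each copy in the element basis, and answer $k$ exactly when $k$ distinct elements appear. This is always correct on size $k-1$. On size $k$, a union bound shows that it fails with probability at most $ke^{-T/k}$. $\square$

The lower bound uses only (2), so it also holds for average error under the two uniform priors.

### 3.1 Arbitrary cardinality gaps

**Theorem 3.2 (Gap dependence; [1, Theorem 3.3]).** *Let $1\le g<k$ and $M\ge2k$, and put $q=k/g^2$.*

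1. *If $g\le\sqrt k$, then $T_{\rm opt}=k\log q+O_\varepsilon(k)$.*
2. *For every $g$, $T_{\rm opt}\ge\frac{\gamma^2}{4}\,k\log(1+q)$.*
3. *If $M=2k$, then $T_{\rm opt}=\Theta_\varepsilon(k\log(1+q))$ for every $g$.*

*Proof. Lower bounds.* Sum (3) over $s=k-g+1,\dots,k$. By (2) and the triangle inequality, a successful test has

$$\gamma\le g\sqrt{\frac{e^{T/(k-g)}-1}{k-g}}.$$

For $g\le k/2$ this implies

$$T\ge(k-g)\log(1+\gamma^2q/2).\tag{4}$$

Concavity gives $\log(1+\theta q)\ge\theta\log(1+q)$ for $0\le\theta\le1$, so (4) proves statement 2 in this range. For $g>k/2$, the claimed bound is at most $kq/4<1\le T$.

If $g\le\sqrt k$, then $g\le k/2$, since $g$ is an integer and $k\ge2$. Also $g\log q\le gq\le k$. Thus (4) yields

$$T\ge k\log q-k-k\log(2/\gamma^2).$$

*Upper bound for $g\le\sqrt k$.* Measure $T=\lceil k\log(16q/\varepsilon)\rceil>3k$ copies in the element basis. On a set of size $s\le k$, the number of unseen elements has mean

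$$\mu(s)=s(1-1/s)^T\le ke^{-T/k}\le\varepsilon g^2/16 .$$

Its variance is at most its mean, because two given elements are both unseen with probability $(1-2/s)^T\le(1-1/s)^{2T}$. By Chebyshev's inequality, the number of distinct outcomes differs from $s-\mu(s)$ by less than $g/4$ with probability at least $1-\varepsilon$.

For real $s\in[1,k]$, put $y=(T-1)/s\ge3$. Then

$$\mu'(s)=(1+y)(1-1/s)^{T-1}\le(1+y)e^{-y}<\tfrac12 .$$

The two promised values of $s-\mu(s)$ are therefore at least $g/2$ apart, and thresholding at their midpoint succeeds. This proves statement 1, and statement 3 when $q\ge1$.

*Upper bound for $M=2k$ and $g>\sqrt k$.* Project each copy onto $|[2k]\rangle$. The success probability is $|X|/(2k)$, and its two promised values differ by $g/(2k)$. The empirical frequency has variance at most $1/(4T)$, so the midpoint test errs with probability at most $4kq/T$. Hence $\lceil4kq/\varepsilon\rceil$ copies suffice. Here $q<1$, so $1<kq\le2k\log(1+q)$. $\square$

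### 3.2 Phase programs

Phase programs are no longer needed for counting, but Lemma 2.1 gives their threshold too. For $x\in\{0,1\}^N$, let $\psi_x=N^{-1/2}\sum_i(-1)^{x_i}|i\rangle$.

**Theorem 3.3 (Balancedness; [1, Theorem 2.1]).** *For even $N\ge4$, the least number of copies of $\psi_x$ needed to decide whether $x$ has weight $N/2$, with worst-case error at most $\varepsilon$, is $\frac N4\log N+O_\varepsilon(N)$.*

*Proof.* The $T$-copy overlaps are $G_{xy}=(1-2|x\oplus y|/N)^T$. Apply Lemma 2.1 to the hypercube edges between weights $N/2$ and $N/2-1$, with $m=N/2$ and $a=(1-2/N)^T$. The overlap at distance two is $(1-4/N)^T\le a^2$. As before, success requires trace distance at least $\gamma$. Since $a^{-2}\le e^{4T/(N-2)}$, it follows that

$$T\ge\tfrac{N-2}{4}\log(1+\gamma^2N/2).$$

For the upper bound we use the square-root measurement argument of [10]. Complementing $x$ changes only a global sign and preserves balancedness. We may therefore restrict $G$ to strings whose last bit is zero. The columns of $\sqrt G$ are isometric images of the input states, so some measurement identifies each $x$ with probability $((\sqrt G)_{xx})^2$.

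Put $\eta=\sum_{y\ne x}G_{xy}^2$. The inequality $\sqrt z\ge(3z-z^2)/2$ for $z\ge0$ gives $(\sqrt G)_{xx}\ge1-\eta/2$. Replacing $x\oplus y$ by its complement when its weight exceeds $N/2$ shows that

$$\eta\le\sum_{j=1}^{N/2}\binom Nje^{-4Tj/N}\le\exp(Ne^{-4T/N})-1 .$$

For $T\ge\frac N4\log(2N/\varepsilon)$ this is at most $\varepsilon$, and the success probability is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. $\square$

## 4 The critical window and collective advantage

Fix an integer $g\ge1$ and a real number $c$. Throughout this section,

$$M=2k,\qquad T=\lfloor k\log k+ck\rfloor,\qquad\lambda=e^{-c},\qquad k\to\infty .$$

Write $\pi_j=e^{-\lambda}\lambda^j/j!$ for $j\ge0$, and $\pi_j=0$ for $j<0$. The modified Bessel functions are given by $I_n(2t)=\sum_{j\ge0}t^{2j+n}/(j!\,(j+n)!)$.

**Theorem 4.1 (Fixed-gap profile; [1, Theorem 4.1 and Corollary 4.3]).** *We have*

$$D(\rho_k,\rho_{k-g})\longrightarrow\Phi_g(\lambda):=e^{-\lambda}\int_0^\infty2re^{-r^2}\sqrt{I_0(2\sqrt\lambda\,r)^2-I_g(2\sqrt\lambda\,r)^2}\,dr .$$

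*Both $e_{\rm av}$ and $e_{\rm mm}$ converge to $(1-\Phi_g(\lambda))/2$.*

### 4.1 Chains of the deletion operator

Given orthonormal vectors $e_S$ indexed by $S\subseteq[2k]$, define $Le_S=\sum_{i\in S}e_{S\setminus\{i\}}$. For $0\le j\le k$, let $\mathcal F_j$ be the span of the $e_S$ with $|S|=k-j$. Its dimension is $n_j=\binom{2k}{k-j}$.

**Lemma 4.2 (Orthogonal chains).** *There are integers $k\ge\ell_1\ge\dots\ge\ell_{n_0}\ge0$ and vectors $f_{b,j}$, $0\le j\le\ell_b$, such that $\{f_{b,j}:\ell_b\ge j\}$ is an orthonormal basis of $\mathcal F_j$ and*

$$Lf_{b,j}=\sqrt{\ell_b(\ell_b+1)-j(j+1)}\;f_{b,j+1},$$

*where the right side is zero for $j=\ell_b$. In particular, $\ell_b\ge j$ if and only if $b\le n_j$.*

*Proof.* The vectors $LL^*e_S$ and $L^*Le_S$ differ only in the coefficient of $e_S$, which is $2k-|S|$ in the first and $|S|$ in the second. Thus $LL^*-L^*L=2jI$ on $\mathcal F_j$. For $j\ge1$ this makes $LL^*$ invertible on $\mathcal F_j$, so $L\mathcal F_{j-1}=\mathcal F_j$.

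Choose an orthonormal eigenbasis $f_b$ of $L^*L$ on $\mathcal F_0$, with eigenvalues $\theta_b$ in nonincreasing order. The commutation relation gives, by induction,

$$L^*L\,L^jf_b=(\theta_b-j(j+1))\,L^jf_b .$$

Consequently

$$\langle L^{j+1}f_{b'},L^{j+1}f_b\rangle=(\theta_b-j(j+1))\,\langle L^jf_{b'},L^jf_b\rangle .$$

The nonzero vectors $L^jf_b$ therefore form an orthogonal basis of $\mathcal F_j$. Normalize them to obtain $f_{b,j}$. If $\ell_b$ is the last $j$ with $L^jf_b\ne0$, the last identity forces $\theta_b=\ell_b(\ell_b+1)$ and gives the stated coefficients. $\square$

### 4.2 The limiting states

*Proof of Theorem 4.1. Missing elements.* Let $p_s(j)$ be the probability that $T$ uniform draws from an $s$-set miss exactly $j$ elements. Inclusion–exclusion gives

$$p_s(j)=\frac1{j!}\sum_{i=0}^{s-j}\frac{(-1)^i}{i!}(s)_{i+j}\Big(1-\frac{i+j}s\Big)^T .$$

For $s\in\{k,k-g\}$ we have $se^{-T/s}\to\lambda$ and $T/s^2\to0$. So $(s)_m(1-m/s)^T\to\lambda^m$ for each fixed $m$. For large $k$ and all $m\le s$, this quantity is at most $(se^{-T/s})^m\le(2\lambda)^m$. Dominated convergence yields the classical occupancy limit (see [11])

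$$p_s(j)\longrightarrow\pi_j.\tag{5}$$

*An exact block form.* Take $k$ large enough that $T\ge2k$. For nonempty $S\subseteq[2k]$, let $e_S$ be the normalized sum of the basis vectors $|i_1,\dots,i_T\rangle$ with $\{i_1,\dots,i_T\}=S$. Adjoin one unused dimension for $e_\varnothing$. These vectors are orthonormal.

Draws from an $s$-set $X$ cover exactly a prescribed subset of size $s-j$ with probability $p_s(j)/\binom sj$. Also, $L^je_X/j!$ is the sum of the $e_S$ over those subsets. Hence

$$\Psi_X=V_se_X,\qquad V_s=\sum_{j=0}^s\sqrt{\frac{p_s(j)}{j!\,(s)_j}}\;L^j .$$

Let $d\in\{0,g\}$. Then $\rho_{k-d}=n_d^{-1}V_{k-d}\Pi_dV_{k-d}^*$, where $\Pi_d$ projects onto $\mathcal F_d$. Expand $\Pi_d$ in the basis of Lemma 4.2. Since $V_{k-d}$ preserves the span of each chain,

$$\rho_{k-d}=\frac1{n_0}\bigoplus_{b=1}^{n_0}w_{b,d}w_{b,d}^*,\qquad w_{b,d}=\sqrt{\frac{n_0}{n_d}}\;V_{k-d}f_{b,d},\tag{6}$$

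with $w_{b,d}=0$ if $\ell_b<d$.

View each chain inside $\ell^2(\mathbb N_0)$ by identifying $f_{b,j}$ with the $j$th coordinate vector. For $0\le j\le\ell_b-d$, coordinate $d+j$ of $w_{b,d}$ is

$$\left[\frac{n_0}{n_d}\,\frac{p_{k-d}(j)}{j!}\prod_{i=d}^{d+j-1}\frac{\ell_b(\ell_b+1)-i(i+1)}{k-i}\right]^{1/2}.\tag{7}$$

All other coordinates vanish.

*Passage to the limit.* Let $R$ have density $2re^{-r^2}$ on $(0,\infty)$, and define $b(r)=\lceil n_0e^{-r^2}\rceil$. Since $e^{-R^2}$ is uniform on $(0,1)$, the index $b(R)$ is uniform on the chains. For $j=O(\sqrt k)$,

$$\frac{n_j}{n_0}=\prod_{i=1}^j\Big(1-\frac{2i-1}{k+i}\Big)=e^{-j^2/k+o(1)}.$$

By Lemma 4.2, $\ell_{b(r)}\ge j$ exactly when $e^{-r^2}\le n_j/n_0$. With $j=\lfloor r'\sqrt k\rfloor$, this eventually holds if $0\le r'<r$ and eventually fails if $r'>r$. Therefore $\ell_{b(r)}/\sqrt k\to r$ for every $r>0$.

By (5) and (7), the vector $w_d(r):=w_{b(r),d}$ converges coordinatewise to

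$$u_d(r)=e^{-\lambda/2}\Big(\underbrace{0,\dots,0}_{d},\,1,\,t,\,\frac{t^2}{2!},\,\frac{t^3}{3!},\dots\Big),\qquad t=\sqrt\lambda\,r .$$

In expectations, these vectors are evaluated at $R$. Since $\mathbb ER^{2j}=j!$, the coordinates of $u_d$ satisfy

$$\mathbb E\,(u_d)_j^2=\pi_{j-d}.\tag{8}$$

Thus $\mathbb E\|u_d\|^2=1$. By (6), also $\mathbb E\|w_d\|^2=\operatorname{Tr}\rho_{k-d}=1$. All coordinates are nonnegative, so Fatou's lemma gives $\liminf\mathbb E\langle w_d,u_d\rangle\ge1$. It follows that $\mathbb E\|w_d-u_d\|^2\to0$.

The inequality $\|ww^*-uu^*\|_1\le(\|w\|+\|u\|)\|w-u\|$ and Cauchy–Schwarz now give

$$\mathbb E\,\|w_dw_d^*-u_du_d^*\|_1\longrightarrow0.\tag{9}$$

*Average error.* The real vectors $u_0,u_g$ are linearly independent, with

$$\|u_0\|^2=\|u_g\|^2=e^{-\lambda}I_0(2t),\qquad\langle u_0,u_g\rangle=e^{-\lambda}I_g(2t).$$

Let $x_\pm$ be the normalizations of the orthogonal vectors $u_0\pm u_g$. Define

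$$H(r)=x_+x_-^*+x_-x_+^*,\qquad\varphi(r)=\tfrac12\|u_0+u_g\|\,\|u_0-u_g\|=e^{-\lambda}\sqrt{I_0(2t)^2-I_g(2t)^2}.$$

The operator $H$ has rank two, with nonzero eigenvalues $\pm1$. Expanding $u_0,u_g$ in the basis $x_\pm$ shows that

$$u_0u_0^*-u_gu_g^*=\varphi H,\qquad\langle u_0,Hu_0\rangle=\varphi=-\langle u_g,Hu_g\rangle.\tag{10}$$

By (6), (9) and (10),

$$D(\rho_k,\rho_{k-g})=\tfrac12\mathbb E\,\|w_0w_0^*-w_gw_g^*\|_1\longrightarrow\mathbb E\varphi(R)=\Phi_g(\lambda).$$

This also gives the limit of $e_{\rm av}$.

*Worst-case error.* On chain $b$, use the compression of $\mathbb E[H(R)\mid b(R)=b]$ to coordinates $0,\dots,\ell_b$. The direct sum of these operators, extended by zero, is an observable $\widehat H$. By (6),

$$\operatorname{Tr}\widehat H\rho_{k-d}=\mathbb E\langle w_d,Hw_d\rangle .$$

By (9) and (10), this tends to $\Phi_g(\lambda)$ for $d=0$ and to $-\Phi_g(\lambda)$ for $d=g$. Both errors in (1) therefore tend to $(1-\Phi_g(\lambda))/2$. Since $e_{\rm mm}$ lies between $e_{\rm av}$ and the larger of these errors, it has the same limit. $\square$

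### 4.3 Strict advantage over element-basis measurement

**Corollary 4.3 (Baseline and strict advantage; [1, Corollaries 4.3 and 4.4]).** *For a receiver that measures each copy in the element basis, the optimal equiprior average error tends to $(1-C_g(\lambda))/2$, where*

$$C_g(\lambda)=\max_{h\ge0}\sum_{j=h-g+1}^h\pi_j .$$

*Moreover, $\Phi_g(\lambda)>C_g(\lambda)$ for every $g\ge1$ and $\lambda>0$.*

*Proof.* Under the uniform prior on size $s$, a transcript with $m$ distinct elements has probability $\binom{2k-m}{s-m}\binom{2k}s^{-1}s^{-T}$, which is zero if $m>s$. So $k-m$ is a sufficient statistic. Its two laws are $p_k(j)$ and $p_{k-g}(j-g)$. By (5) and Scheffé's lemma, their total variation distance tends to $\sum_j(\pi_j-\pi_{j-g})_+$.

The ratio $\pi_{j-g}/\pi_j=(j)_g/\lambda^g$ is nondecreasing, starts at zero and is unbounded. The positive terms therefore occupy an initial interval $0\le j\le h$. Their sum is the largest partial sum of $\pi_j-\pi_{j-g}$, which telescopes to $C_g(\lambda)$. This proves the first claim.

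Let $P$ project onto coordinates $0,\dots,h$, and let $v(r)$ be a unit eigenvector of $H(r)$ with eigenvalue $+1$. By (8) and (10),

$$C_g(\lambda)=\mathbb E[\varphi\operatorname{Tr}PH]\le\mathbb E[\varphi\|Pv\|^2].$$

The vector $v$ is a nonzero combination of $u_0$ and $u_g$. No such combination has finite support, because $(u_g)_j/(u_0)_j=(j)_g/t^g\to\infty$. Hence $\|Pv\|<1$ for every $r>0$. Since $\varphi>0$, we conclude that $C_g(\lambda)<\mathbb E\varphi=\Phi_g(\lambda)$. $\square$

**Use of AI.** This paper and its proofs were produced by an AI system.

## References

[1] Shiva Kintali. Counting from Quantum Subset States: Sharp Copy Thresholds and Critical Profiles. Manuscript, September 5, 2026.

[2] Scott Aaronson, Robin Kothari, William Kretschmer and Justin Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC 2020*, LIPIcs **169**, 7:1–7:47. arXiv:1904.08914.

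[3] Aleksandrs Belovs and Ansis Rosmanis. Tight quantum lower bound for approximate counting with quantum states. *Computational Complexity* **35**, article 2 (2026). arXiv:2002.06879.

[4] Srinivasan Arunachalam, Aleksandrs Belovs, Andrew M. Childs, Robin Kothari, Ansis Rosmanis and Ronald de Wolf. Quantum coupon collector. *TQC 2020*, LIPIcs **158**, 10:1–10:17. arXiv:2002.07688 (numbering follows the arXiv version).

[5] Shima Bab Hadiashar, Ashwin Nayak and Pulkit Sinha. Optimal lower bounds for quantum learning via information theory. *IEEE Transactions on Information Theory* **70**(3), 1876–1896 (2024). arXiv:2301.02227.

[6] Andris Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences* **64**, 750–767 (2002).

[7] Charles Stein. *Approximate Computation of Expectations*. IMS Lecture Notes–Monograph Series **7** (1986).

[8] Robert A. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods* **3**, 275–280 (1982).

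[9] Murali K. Srinivasan. Symmetric chains, Gelfand–Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme. arXiv:1001.0280 (2010).

[10] Paul Hausladen, Richard Jozsa, Benjamin Schumacher, Michael Westmoreland and William K. Wootters. Classical information capacity of a quantum channel. *Physical Review A* **54**, 1869–1876 (1996).

[11] Paul Erdős and Alfréd Rényi. On a classical problem of probability theory. *Magyar Tudományos Akadémia Matematikai Kutató Intézetének Közleményei* **6**, 215–220 (1961).
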